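\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\T}{\mathrm T}
\newcommand{\F}{\mathrm F}
\newcommand{\spc}{\mathrm{sp}}
\newcommand{\cpd}[1]{[\![#1]\!]}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}

\title{Eigenvalue clusters in a random subpencil\\ of a noisy low-rank tensor}
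\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized eigenspace decomposition computes a canonical polyadic decomposition by splitting the eigenvalues of subpencils into clusters. Evert, Vandecappelle and De Lathauwer showed that the clusters survive noise which is small compared with the eigenvalue gaps of the subpencil. For generic tensors with a fixed number of slices, these gaps vanish as the rank grows.

We prove a bound in which the gaps of the subpencil do not appear. It applies to real $R\times R\times K$ tensors of rank $R$ with two invertible factor matrices and no parallel columns in the third. Under this bound a random subpencil of the noisy tensor splits, with probability at least $9/10$, into a prescribed number of clusters whose eigenspaces are close to joint generalized eigenspaces of the noiseless tensor. The cuts between clusters may depend on the noise.

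For fixed $K$, two orthogonal factor matrices and a third with independent uniform unit columns, the bound is sharp up to powers of $\log R$. In that setting the admissible noise for an accurate splitting into $\lceil R/2\rceil$ clusters is $R^{-1/K}$ in the Frobenius norm and $R^{-K/(2K-2)}$ in the spectral norm, up to such powers. The gap bound gives $O(\log R/R)$ in both norms, however the subpencils are chosen.
\end{abstract}

\section{Introduction}

The canonical polyadic decomposition (CPD) writes a tensor as a shortest sum of rank one terms. When two factor matrices are invertible and the third has no parallel columns, the CPD can be read off from the generalized eigenvectors of a generic subpencil, that is, of two linear combinations of the frontal slices \cite{LRA}. This method is unstable \cite{BBV}, because passing to a subpencil pushes the eigenvalues together. The generalized eigenspace decomposition (GESD) of Evert, Vandecappelle and De Lathauwer \cite{EVD} asks less of each subpencil. It computes only the eigenspaces of clusters of eigenvalues, and then recurses.

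The main theorem of \cite{EVD} says how much noise a step of GESD can bear before its clusters merge. The answer is proportional to a gap between neighboring eigenvalues of the subpencil. As the authors point out in their conclusion, such gaps become arbitrarily small for generic tensors of growing rank, and they leave this difficulty open.

In this article we show that the noise may be much larger than the gaps. A cut between two eigenvalues is harmed mainly by the part of the noise that couples eigenvalues near the cut. In a random subpencil, two given eigenvalues are seldom both near a given cut. Averaging over subpencils therefore leads to a condition that involves only the distances between the joint generalized eigenvalues of the full tensor (Theorem \ref{thm:main}). If these distances are bounded below, and the number of clusters is at most half the rank $R$, then the admissible noise in the Frobenius norm depends on $R$ only through a factor $\log^{-2}R$ and the smallest singular values of the two invertible factor matrices.

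We also determine the correct power of $R$ for generic tensors. Take an $R\times R\times K$ tensor with $K$ fixed, two orthogonal factor matrices, and independent uniform unit columns in the third. For $\lceil R/2\rceil$ clusters, and ignoring powers of $\log R$, the admissible noise is as follows with probability tending to one.
\begin{center}
\begin{tabular}{lcc}
 & Frobenius norm & spectral norm\\ \hline
bound of \cite{EVD}, best subpencils & at most $R^{-1}$ & at most $R^{-1}$\\
Theorem \ref{thm:main} & $R^{-1/K}$ & $R^{-K/(2K-2)}$\\
limit for any accurate splitting & $R^{-1/K}$ & $R^{-K/(2K-2)}$
\end{tabular}
\end{center}
The gain is a power of $R$ in every case except that of the spectral norm with $K=2$, where the last row shows that no such gain is possible.

\subsection{Notation and definitions}

All tensors are real. For $\cY\in\R^{R\times R\times K}$ with frontal slices $\m Y_k$ and $\m z\in\R^K$, put $\cY(\m z)=\sum_kz_k\m Y_k$. The spectral norm is $\|\cY\|_\spc=\max_{\|\m z\|=1}\|\cY(\m z)\|_2$. The chordal distance $\chi$ between two lines, or between vectors spanning them, is the sine of their angle. For $I\subset\{1,\dots,R\}$, the matrix $\Pi_I$ is the coordinate projector onto $I$. We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$, and $x\asymp y$ if $x\lesssim y\lesssim x$.

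Throughout, $R,K\ge2$ and $\cT=\cpd{\m A,\m B,\m C}$, meaning $\cT(\m z)=\m A\diag(\m C^\T\m z)\m B^\T$. The matrices $\m A,\m B\in\R^{R\times R}$ are invertible, and the columns $\m c_1,\dots,\m c_R$ of $\m C$ are pairwise nonparallel unit vectors in $\R^K$. The lines spanned by the $\m c_r$ are the joint generalized eigenvalues of $\cT$, and the columns of $\m B^{-\T}$ are the corresponding joint generalized eigenvectors (JGE vectors) \cite{ED}. Set
\[
\sigma=\smin(\m A)\smin(\m B),\qquad \chi_{rs}=\chi(\m c_r,\m c_s)\quad(r\ne s),\qquad \chi_{rr}=\min_{s\ne r}\chi_{rs}.
\]
Thus $\chi_{rr}$ denotes the distance from $\m c_r$ to its nearest neighbor. We also use
\[
\delta=\min_{r\ne s}\chi_{rs},\qquad H=\frac{R(R-1)}{\sum_{r\ne s}\chi_{rs}^{-1}},\qquad L=\log\frac{2R}{H}.
\]
The harmonic mean $H$ satisfies $\delta\le H\le1$.

\subsection{Splittings of a subpencil}

Let $\m w,\m u\in\R^K$ be linearly independent and let $\cY(\m w)$ be invertible. The generalized eigenvalues of the subpencil $(\cY(\m w),\cY(\m u))$ are the lines spanned by $(1,\mu)$, where $\mu$ is an eigenvalue of $\m M=\cY(\m w)^{-1}\cY(\m u)$. GESD sorts the eigenvalues and cuts the sorted list. The next definition says when the outcome is accurate.

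\begin{definition}\label{def:split}
Let $t_1<\dots<t_{J-1}$ be real numbers, called \emph{cuts}, none of which is the real part of an eigenvalue of $\m M$. The lines $\Real\mu=t_j$ divide $\mathbb C$ into $J$ strips. Let $\m P_j$ be the spectral projector of $\m M$ for the $j$th strip. The cuts form a \emph{$J$-splitting with accuracy $\theta\in(0,1]$} if $\{1,\dots,R\}$ has a partition into nonempty sets $I_1,\dots,I_J$ with
\[
\|\m B^\T\m P_j\m B^{-\T}-\Pi_{I_j}\|_\F<\theta\qquad\text{for }j=1,\dots,J.
\]
\end{definition}

Idempotents at distance less than one have equal rank, so the $j$th strip contains exactly $|I_j|$ eigenvalues. Their eigenspace makes an angle with sine at most $\theta\|\m B\|_2\|\m B^{-1}\|_2$ with the span of the JGE vectors of $\cT$ indexed by $I_j$.

Let $\rho_\F(\cT,J)$ be the supremum of all $\rho$ such that every $\cY$ with $\|\cY-\cT\|_\F<\rho$ has a subpencil with a $J$-splitting of accuracy $1/10$. Define $\rho_\spc(\cT,J)$ in the same way using the spectral norm.

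\subsection{Earlier bounds}\label{sec:earlier}

We recall \cite[Theorem 3.1]{EVD}. Let $\cpd{\m A',\m B',\m C'}$ be a real $R\times R\times2$ tensor with $\m A',\m B'$ invertible and unit columns in $\m C'$. Let $2\delta_J$ be the $J$th largest chordal distance between cyclically adjacent generalized eigenvalues. Then $J$ clusters stay apart under perturbations of spectral norm below $\min\{\epsilon_1,\epsilon_2\}$, where
\begin{equation}\label{eq:old}
\epsilon_1=\smin(\m A')\smin(\m B')\,\delta_J
\end{equation}
and $\epsilon_2$ is the distance to a singular pencil. For $K$ slices, the corollary in \cite[Section 3.2]{EVD} applies this to $\lfloor K/2\rfloor$ subpencils taken from an orthonormal basis of $\R^K$. It obtains a Frobenius radius equal to the Euclidean norm of the vector of their radii. The case $J=R$ appears in \cite{ED}, and the underlying theory for pencils is in \cite{DK,Stewart}. We know of no later improvement of this theorem.

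Random combinations of slices have been analyzed for other purposes. The robustness bounds for tensor decomposition in \cite{GVX} allow inverse polynomial noise, and \cite{VX} splits recursively at large gaps in an orthogonal setting. He and Kressner \cite{HK} bound the residual of randomized joint diagonalization of symmetric matrices with no gap assumption, at the price of a factor $R^{3.5}K$. Asymptotic error bounds for the joint eigenvalues of nonsymmetric families are given in \cite{HKP}.

Our proof borrows three ideas. The two-sided diagonal scaling is that of Barlow and Demmel \cite{BD}. The coupled Sylvester equations for a pencil are those of Stewart \cite{Stewart}. Averaging over the position of a spectral cut goes back at least to Connes \cite{Connes}, and random grids of cuts are used for spectral bisection in \cite{BGKS}.

\subsection{Guide to the reader}

Section \ref{sec:bound} proves the main bound and converts it into radii in the Frobenius and spectral norms. Section \ref{sec:generic} evaluates these radii for generic tensors, constructs perturbations that nearly attain them, and compares them with \eqref{eq:old}.

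\section{A bound for distinct eigenvalue clusters in a random subpencil}\label{sec:bound}

We measure the noise in the bases given by $\m A$ and $\m B$. For $\cY\in\R^{R\times R\times K}$ define vectors $\m n_{rs}\in\R^K$ by
\begin{equation}\label{eq:fibers}
\m A^{-1}\cY(\m z)\m B^{-\T}=\diag(\m C^\T\m z)+\big(\m n_{rs}^\T\m z\big)_{r,s=1}^R,
\end{equation}
and put
\[
\Phi(\cY)=\sum_{r,s=1}^R\frac{\|\m n_{rs}\|^2}{\max\{\chi_{rs},\|\m n_{rs}\|\}}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma_0>0$ with the following property. Let $\cT=\cpd{\m A,\m B,\m C}$, where $\m A,\m B$ are invertible and the columns of $\m C$ are pairwise nonparallel unit vectors. Let $2\le J\le R$ and $0<\theta\le1$, and set $\eta=(R-J+1)/R$. Suppose that
\begin{equation}\label{eq:hyp}
\Phi(\cY)\le\gamma_0\,\frac{\theta^2\eta^2H}{L^4}.
\end{equation}
Let $\m g,\m h\in\R^K$ be independent standard Gaussian vectors. Then with probability at least $9/10$ the subpencil $(\cY(\m g),\cY(\m h))$ has the following properties.
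\begin{enumerate}
\item It has a $J$-splitting with accuracy $\theta$.
\item At least $J$ of its generalized eigenvalues are real, simple, and at chordal distance at least $\gamma_0\eta H/R$ from all its other generalized eigenvalues. Here $\m g,\m h$ are replaced by an orthonormal basis of their span before distances are measured.
\item Along the segment from $\hat\cT$ to $\cY$, the subpencil stays regular and no eigenvalue meets a cut of the splitting. Here $\hat\cT=\cpd{\m A,\m B,\hat{\m C}}$ is a rank $R$ tensor which depends only on $\cT$ and $\cY$ and has the same JGE vectors as $\cT$.
\end{enumerate}
\end{theorem}

\begin{remark}
Item 2 gives $J$ separated sets of eigenvalues, as in \cite[Theorem 3.1]{EVD}: take $J-1$ singletons and the rest. Item 1 adds a bound on the eigenspaces. In two respects we assert less than \cite{EVD}. The cuts depend on $\cY$, and item 3 starts at $\hat\cT$ rather than $\cT$. Eigenvalues of the subpencil may cross between $\cT$ and $\hat\cT$, but this is harmless because the JGE vectors do not move.
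\end{remark}

The proof has three parts. A deterministic lemma shows that a cut is accurate when a weighted norm of the noise is small. For a random subpencil, the weights have moments that are only logarithmically large, so a given cut is rarely inaccurate. Finally we lay down a fine grid of cuts and count the eigenvalues that are isolated by accurate ones.

\begin{lemma}\label{lem:cut}
Let $\m D_a=\diag(a_r)$ and $\m D_b=\diag(b_r)$ be real and invertible, let $\m E,\m F\in\R^{R\times R}$, and let $\nu_1,\dots,\nu_R>0$. Suppose that
\[
f:=\Big(\sum_{r,s}\frac{\nu_s}{\nu_r}\frac{E_{rs}^2}{|a_ra_s|}\Big)^{1/2}+\Big(\sum_{r,s}\frac{\nu_s}{\nu_r}\frac{F_{rs}^2}{|b_rb_s|}\Big)^{1/2}\le\frac1{10}.
\]
Then for $0\le t\le1$ the matrix $\m D_b+t\m F$ is invertible, and $\m M_t=(\m D_b+t\m F)^{-1}(\m D_a+t\m E)$ has no eigenvalue on the imaginary axis. Let $\m P$ be the spectral projector of $\m M_1$ for the right half-plane and let $\Pi=\Pi_{\{r:\,a_rb_r>0\}}$. Then
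\begin{equation}\label{eq:cut}
\sum_{r,s}(\m P-\Pi)_{rs}^2\,\frac{\nu_s}{\nu_r}\Big(\frac{|a_r|}{|a_s|}+\frac{|b_r|}{|b_s|}\Big)\le8f^2.
\end{equation}
\end{lemma}

\begin{proof}
Conjugating all matrices by $\diag(\nu_r^{-1/2})$ reduces the claim to the case $\nu_r=1$. Put $\m S_a=|\m D_a|^{1/2}$ and $\m S_b=|\m D_b|^{1/2}$, and let $\tilde{\m E}=\m S_a^{-1}\m E\m S_a^{-1}$ and $\tilde{\m F}=\m S_b^{-1}\m F\m S_b^{-1}$. Then $f=\|\tilde{\m E}\|_\F+\|\tilde{\m F}\|_\F$.

Since $\|\tilde{\m F}\|_2<1$, the matrix $\m D_b+t\m F$ is invertible. For $y\in\R$ let $\m S=|\m D_a-\mathrm iy\m D_b|^{1/2}$. The matrix $\m S^{-1}(\m D_a-\mathrm iy\m D_b)\m S^{-1}$ is unitary. Also $|a_r-\mathrm iyb_r|\ge\max\{|a_r|,|yb_r|\}$, so $\|\m S^{-1}(\m E-\mathrm iy\m F)\m S^{-1}\|_\F\le f<1$. Hence $\mathrm iy$ is not an eigenvalue of $\m M_t$.

Let $\m P_t$ be the projector of $\m M_t$ for the right half-plane, and let $\m Q_t=(\m D_b+t\m F)\m P_t(\m D_b+t\m F)^{-1}$. Both are continuous in $t$ and equal $\Pi$ at $t=0$. Write $\m X=\m P_t-\Pi$ and $\m Z=\m Q_t-\Pi$. Let $\xi=\xi(t)$ be the largest Frobenius norm among the four matrices
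\begin{equation}\label{eq:four}
\m S_a\m X\m S_a^{-1},\qquad \m S_b\m X\m S_b^{-1},\qquad \m S_a^{-1}\m Z\m S_a,\qquad \m S_b^{-1}\m Z\m S_b.
\end{equation}
We claim that
\begin{equation}\label{eq:boot}
\xi\le(1+2\xi)f+\xi^2.
\end{equation}

The identity $\m Q_t(\m D_a+t\m E)=(\m D_a+t\m E)\m P_t$ and its analogue for $\m D_b+t\m F$ read
\begin{equation}\label{eq:syl}
a_sZ_{rs}-a_rX_{rs}=|a_ra_s|^{1/2}U_{rs},\qquad b_sZ_{rs}-b_rX_{rs}=|b_rb_s|^{1/2}V_{rs},
\end{equation}
where $\m U=t\m S_a^{-1}(\m E\m P_t-\m Q_t\m E)\m S_a^{-1}$ and $\m V=t\m S_b^{-1}(\m F\m P_t-\m Q_t\m F)\m S_b^{-1}$. We have
\[
\m U=t\big(\tilde{\m E}\Pi-\Pi\tilde{\m E}+\tilde{\m E}\,\m S_a\m X\m S_a^{-1}-\m S_a^{-1}\m Z\m S_a\tilde{\m E}\big),
\]
so $\|\m U\|_\F\le(1+2\xi)\|\tilde{\m E}\|_\F$. Likewise $\|\m V\|_\F\le(1+2\xi)\|\tilde{\m F}\|_\F$.

Suppose that $a_rb_r$ and $a_sb_s$ have opposite signs. The determinant of the system \eqref{eq:syl} then has modulus $d=|a_rb_s|+|a_sb_r|$, and
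\begin{align*}
d\,|X_{rs}|&\le|b_s||a_ra_s|^{1/2}|U_{rs}|+|a_s||b_rb_s|^{1/2}|V_{rs}|,\\
d\,|Z_{rs}|&\le|b_r||a_ra_s|^{1/2}|U_{rs}|+|a_r||b_rb_s|^{1/2}|V_{rs}|.
\end{align*}
Each of $|a_rb_s|$, $|a_sb_r|$ and $|a_ra_sb_rb_s|^{1/2}$ is at most $d$. It follows that the $(r,s)$ entry of each matrix in \eqref{eq:four} has modulus at most $|U_{rs}|+|V_{rs}|$. The off-diagonal blocks of each of these matrices, relative to $\Pi$, therefore have joint norm at most $(1+2\xi)f$.

For the diagonal blocks, let $\m W$ be any matrix in \eqref{eq:four}. Since $\Pi+\m W$ is idempotent,
\[
\Pi\m W\Pi=-\Pi\m W^2\Pi,\qquad(\m I-\Pi)\m W(\m I-\Pi)=(\m I-\Pi)\m W^2(\m I-\Pi).
\]
These blocks thus have joint norm at most $\xi^2$, and \eqref{eq:boot} follows.

As $f\le1/10$, inequality \eqref{eq:boot} excludes $\xi=1/4$. Since $\xi(0)=0$, continuity gives $\xi<1/4$ on $[0,1]$. Now \eqref{eq:boot} yields $\xi\le3f/2+\xi/4$, so $\xi\le2f$. The left side of \eqref{eq:cut} is at most $2\xi(1)^2$.
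\end{proof}

We next bound the moments of one term of the weighted norm. For $\m p\in\R^K$ let $\nu(\m p)=\|(\m g^\T\m p,\m h^\T\m p)\|$.

\begin{lemma}\label{lem:moments}
Let $\m p,\m q,\m e\in\R^K$ with $\|\m p\|,\|\m q\|\in[7/8,9/8]$, and let $0<\tau\le1/2$. Set
\[
W=|\m g^\T\m e|\Big(\frac{\nu(\m q)}{\nu(\m p)\,|\m g^\T\m p|\,|\m g^\T\m q|}\Big)^{1/2}
\]
if $|\m g^\T\m p|$ and $|\m g^\T\m q|$ are at least $\tau$, and set $W=0$ otherwise. Then $\Ex W\lesssim\|\m e\|\log(1/\tau)$. If $\chi(\m p,\m q)>0$, then also
\[
\Ex W^2\lesssim\frac{\|\m e\|^2\log^3(1/\tau)}{\chi(\m p,\m q)}.
\]
\end{lemma}

\begin{proof}
Write $|y|_\tau=\max\{|y|,\tau\}$. For $y_0\in\R$ and $0<\chi\le1$ we have
\begin{equation}\label{eq:onedim}
\int_\R\frac{e^{-y^2/4}}{|y_0+\chi y|_\tau}\,dy\lesssim\frac{\log(1/\tau)}{\chi},
\end{equation}
as is seen by treating the regions $|y_0+\chi y|\le1$ and $|y_0+\chi y|>1$ separately.

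Let $\chi=\chi(\m p,\m q)$, and append a zero coordinate if $K=2$. By rotation invariance we may assume that $\m p$ is parallel to $(1,0,\dots)$, that $\m q$ is parallel to $(\sqrt{1-\chi^2},\chi,0,\dots)$, and that $\m e$ is supported on the first three coordinates. Put
\[
g'=\sqrt{1-\chi^2}\,g_1+\chi g_2,\qquad\varrho=1+\|(g_1,g_2,g_3,h_1,h_2)\|.
\]
We have $|\m g^\T\m e|\le\varrho\|\m e\|$ and $\nu(\m q)\lesssim\varrho$. Where $W\ne0$ we also have $\nu(\m p)\gtrsim|h_1|_\tau$. Therefore
\[
W^2\lesssim\frac{\|\m e\|^2\varrho^3}{|h_1|_\tau|g_1|_\tau|g'|_\tau},\qquad
W\lesssim\frac{\|\m e\|\varrho^3}{|h_1|^{1/2}}\Big(\frac1{|g_1|_\tau}+\frac1{|g'|_\tau}\Big).
\]
The product of $\varrho^3$ and the Gaussian density at $\m y\in\R^5$ is $\lesssim e^{-\|\m y\|^2/4}$. For the second moment, apply \eqref{eq:onedim} to $g_2$, then to $g_1$ and $h_1$. For the first moment, note that $|h_1|^{-1/2}$ is locally integrable and apply \eqref{eq:onedim} once to each summand. In the second summand, first rotate the $(g_1,g_2)$-plane so that $g'$ becomes a coordinate.
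\end{proof}

We now define $\hat\cT$. Replacing $\cY(\m z)$ by $\m A^{-1}\cY(\m z)\m B^{-\T}$ conjugates $\m M$ by $\m B^\T$. We may therefore assume $\m A=\m B=\m I$ until the end of Section \ref{sec:proof}. Set
\[
\hat{\m c}_r=\begin{cases}\m c_r+\m n_{rr}&\text{if }\|\m n_{rr}\|\le\chi_{rr}/8,\\ \m c_r&\text{otherwise.}\end{cases}
\]
Then $\|\hat{\m c}_r\|\in[7/8,9/8]$ and $\chi(\hat{\m c}_r,\m c_r)\le\chi_{rr}/8$. The triangle inequality gives
\begin{equation}\label{eq:hatsep}
\chi(\hat{\m c}_r,\hat{\m c}_s)\ge\tfrac34\chi_{rs}\qquad(r\ne s).
\end{equation}
Write $\cY(\m z)=\hat\cT(\m z)+(\m e_{rs}^\T\m z)_{r,s}$. Thus $\m e_{rs}=\m n_{rs}$, except that $\m e_{rr}=\m 0$ when $\|\m n_{rr}\|\le\chi_{rr}/8$. Let $\mathcal F$ be the set of pairs $(r,s)$ with $r\ne s$ and $\|\m n_{rs}\|\le\chi_{rs}$. By the definition of $\Phi=\Phi(\cY)$,
\begin{equation}\label{eq:twoparts}
\sum_{(r,s)\in\mathcal F}\frac{\|\m e_{rs}\|^2}{\chi_{rs}}\le\Phi,\qquad\sum_{(r,s)\notin\mathcal F}\|\m e_{rs}\|\le8\Phi.
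\end{equation}

We parametrize cuts by angles. Let $\m v_\varphi=\m g\cos\varphi+\m h\sin\varphi$, and define $\psi_r\in(0,\pi)$ almost surely by $\m v_{\psi_r}^\T\hat{\m c}_r=0$. The eigenvalues of $\hat\cT(\m g)^{-1}\hat\cT(\m h)$ are the numbers $-\cot\psi_r$. Call an angle $\varphi\in(0,\pi)$ \emph{good} if the following two conditions hold.
\begin{itemize}
\item For every $\cY'$ on the segment from $\hat\cT$ to $\cY$, the matrix $\cY'(\m g)$ is invertible and $\cY'(\m g)^{-1}\cY'(\m h)$ has no eigenvalue with real part $-\cot\varphi$.
\item The projector $\m P(\varphi)$ of $\cY(\m g)^{-1}\cY(\m h)$ for the half-plane $\Real\mu>-\cot\varphi$ satisfies
\[
\|\m P(\varphi)-\Pi_{\{r:\,\psi_r>\varphi\}}\|_\F\le2\theta/5.
\]
\end{itemize}

\begin{proposition}\label{prop:good}
For every $\cY$, every $\varphi\in(0,\pi)$ and every $0<\tau\le1/2$,
\[
\Prob(\varphi\text{ is not good})\lesssim R\tau+\frac{\Phi\log^3(1/\tau)}{\theta^2\sin\varphi}.
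\]
\end{proposition}

\begin{proof}
Put $\nu_r=\nu(\hat{\m c}_r)$, and for any angle $\alpha$ let
\[
f_\alpha=\Big(\sum_{r,s}\frac{\nu_s}{\nu_r}\,\frac{(\m v_\alpha^\T\m e_{rs})^2}{|\m v_\alpha^\T\hat{\m c}_r|\,|\m v_\alpha^\T\hat{\m c}_s|}\Big)^{1/2}.
\]
The pair $(\m v_\alpha,\m v_{\alpha+\pi/2})$ has the same law as $(\m g,\m h)$ and gives the same $\nu_r$. Hence the law of $f_\alpha$ does not depend on $\alpha$.

Outside an event of probability at most $R\tau$, all $|\m g^\T\hat{\m c}_r|$ are at least $\tau$. In that case
\[
f_0\le\Big(\sum_{(r,s)\in\mathcal F}W_{rs}^2\Big)^{1/2}+\sum_{(r,s)\notin\mathcal F}W_{rs},
\]
where $W_{rs}$ is the variable of Lemma \ref{lem:moments} for $(\hat{\m c}_r,\hat{\m c}_s,\m e_{rs})$. That lemma, \eqref{eq:hatsep}, \eqref{eq:twoparts} and Markov's inequality give
\begin{equation}\label{eq:tail}
\Prob(f_\alpha>y)\lesssim R\tau+\frac{\Phi\log^3(1/\tau)}{y^2}\qquad(0<y\le1).
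\end{equation}

Take $y=\theta\sqrt{\sin\varphi}/20$. By \eqref{eq:tail}, it suffices to show that $\varphi$ is good whenever $f_0\le y$ and $f_\varphi\le y$. We apply Lemma \ref{lem:cut} with $\m D_a+\m E=\cY(\m v_\varphi)$ and $\m D_b+\m F=\cY(\m g)$, where $a_r=\m v_\varphi^\T\hat{\m c}_r$ and $b_r=\m g^\T\hat{\m c}_r$. Its hypothesis holds, since $f\le2y\le1/10$. We have
\[
\cY'(\m g)^{-1}\cY'(\m v_\varphi)=\sin\varphi\,\big(\cY'(\m g)^{-1}\cY'(\m h)+\cot\varphi\;\m I\big).
\]
Thus the lemma gives the first condition, and its matrices are $\m P=\m P(\varphi)$ and $\Pi=\Pi_{\{r:\,\psi_r>\varphi\}}$.

The sum $|a_r|+|b_r|=\nu_r(|\sin(\varphi-\psi_r)|+\sin\psi_r)$ lies between $\nu_r\sin\varphi$ and $2\nu_r$. Hence
\[
\frac{\nu_s}{\nu_r}\Big(\frac{|a_r|}{|a_s|}+\frac{|b_r|}{|b_s|}\Big)\ge\frac{\nu_s}{\nu_r}\cdot\frac{|a_r|+|b_r|}{|a_s|+|b_s|}\ge\frac{\sin\varphi}2.
\]
Now \eqref{eq:cut} gives $\|\m P-\Pi\|_\F^2\le64y^2/\sin\varphi=(2\theta/5)^2$.
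\end{proof}

\begin{remark}
The choice $\varphi=\pi/2$, $\tau=R^{-2}$ describes a rule that needs no knowledge of $\cT$ and no gap threshold. Draw a Gaussian subpencil and separate its eigenvalues by the sign of their real part. Both projectors then have accuracy $\theta$, except with probability $\lesssim R^{-1}+\theta^{-2}\Phi\log^3R$. One of the two groups may be empty.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
We will choose absolute constants $\Gamma\ge8$, then $\gamma_1\le1$, then $\gamma_0$. Put
\[
m=\Big\lceil\frac{\Gamma R}{\eta H}\Big\rceil,\qquad\tau=\frac{\gamma_1\eta^2H}{R},\qquad\varphi_i=\frac{i\pi}m\quad(1\le i\le m-1).
\]
Almost surely no $\psi_r$ is a grid point. Call the index $r$ \emph{crowded} if $\psi_r\notin(\varphi_2,\varphi_{m-2})$, or if $|\psi_r-\psi_s|\le2\pi/m$ for some $s\ne r$.

We first count crowded indices. Each $\psi_r$ is uniform on $(0,\pi)$. Fix $r\ne s$ and let $\hat\chi=\chi(\hat{\m c}_r,\hat{\m c}_s)$. The vectors $(\m g^\T\hat{\m c}_r,\m h^\T\hat{\m c}_r)$ and $(\m g^\T\hat{\m c}_s,\m h^\T\hat{\m c}_s)$ are multiples of $\m p$ and $\sqrt{1-\hat\chi^2}\,\m p+\hat\chi\boldsymbol\zeta$, where $\m p$ and $\boldsymbol\zeta$ are independent standard Gaussian vectors in $\R^2$. Let $\zeta_\parallel$ and $\zeta_\perp$ be the components of $\boldsymbol\zeta$ along and across $\m p$. If $|\psi_r-\psi_s|\le2\pi/m$, then
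\[
\hat\chi|\zeta_\perp|\le(\|\m p\|+|\zeta_\parallel|)\tan(2\pi/m).
\]
By \eqref{eq:hatsep} this has probability $\lesssim1/(m\chi_{rs})$. The expected number of crowded indices is therefore $\lesssim R^2/(mH)\le\eta R/\Gamma$. Fix $\Gamma$ so that this expectation is at most $\eta R/40$.

Next we count grid points that are not good. Since $\sum_i1/\sin\varphi_i\lesssim m\log m$, Proposition \ref{prop:good} shows that their expected number is
\[
\lesssim mR\tau+\theta^{-2}\Phi\,m\log m\,\log^3(1/\tau).
\]
The first term is at most $2\Gamma\gamma_1\eta R$. Because $\eta\ge1/R$, both $\log m$ and $\log(1/\tau)$ are at most $L$ times a constant depending only on $\Gamma$ and $\gamma_1$. By \eqref{eq:hyp}, the second term is thus at most $\gamma_0\eta R$ times such a constant. Choose $\gamma_1$ and then $\gamma_0$ so that the expected number is at most $\eta R/160$.

If $r$ is not crowded, then $\psi_r\in(\varphi_i,\varphi_{i+1})$ for some $2\le i\le m-3$, and no other $\psi_s$ lies in $(\varphi_{i-1},\varphi_{i+2})$. Call $r$ \emph{resolved} if in addition $\varphi_{i-1},\varphi_i,\varphi_{i+1},\varphi_{i+2}$ are all good. A grid point belongs to this list for at most four uncrowded indices. The expected number of unresolved indices is therefore at most $\eta R/40+4\eta R/160=\eta R/20$. With probability at least $19/20$, fewer than $\eta R=R-J+1$ indices are unresolved, so at least $J$ are resolved. Assume that this happens.

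Choose $J$ resolved indices and order them by $\psi_r$. For each of the first $J-1$, place a cut at $-\cot\varphi_{i+1}$, where $\varphi_{i+1}$ is the right endpoint of its cell. Group all indices according to the position of $-\cot\psi_r$ relative to the cuts. No group is empty. The projector of each strip is a difference of two matrices, each equal to $\m I$, $\m 0$ or $\m P(\varphi)$ for a good $\varphi$. It is therefore within $4\theta/5$ of the coordinate projector of its group. This proves item 1, and item 3 holds by the definition of a good angle.

For item 2, let $r$ be resolved. Both $\m P(\varphi_i)-\m P(\varphi_{i+1})$ and $\m P(\varphi_{i-1})-\m P(\varphi_{i+2})$ are within $4/5$ of $\Pi_{\{r\}}$, so both have rank one. The inner strip thus contains a single eigenvalue $\mu$, and the outer strip contains no other. The eigenvalue $\mu$ is simple, and it is real because the matrix is real.

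Write $\mu=-\cot\psi$ with $\psi\in(\varphi_i,\varphi_{i+1})$. Any other eigenvalue has the form $x+\mathrm iy$, where $x=-\cot\psi'$ and $\pi/m\le|\psi-\psi'|\le\pi-\pi/m$. The square of its chordal distance to $\mu$ is
\[
\frac{(\mu-x)^2+y^2}{(1+\mu^2)(1+x^2+y^2)}.
\]
This is monotone in $y^2$, with extreme values $\sin^2(\psi-\psi')$ and $\sin^2\psi$. The distance is therefore at least $\sin(\pi/m)\ge\eta H/(\Gamma R)$.

Passing to an orthonormal basis divides chordal distances by at most the condition number of the $K\times2$ matrix $(\m g\ \m h)$. This number is almost surely finite, and it tends to one in probability as $K\to\infty$. It is therefore below an absolute constant with probability at least $19/20$. Decreasing $\gamma_0$ completes the proof.
\end{proof}

\subsection{Bounds in the Frobenius and spectral norms}

We now express \eqref{eq:hyp} in terms of the noise $\cN=\cY-\cT$. For $x>0$ let $\omega(x)$ be the number of pairs $(r,s)$ with $\chi_{rs}<x$, including those with $r=s$.

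\begin{corollary}\label{cor:norms}
For every $x>0$,
\begin{equation}\label{eq:norms}
\Phi(\cY)\le\frac{\|\cN\|_\F^2}{\sigma^2x}+\frac{\|\cN\|_\F}{\sigma}\sqrt{\omega(x)},\qquad\qquad
\Phi(\cY)\le\frac{K\|\cN\|_\spc^2}{\sigma^2}\sum_r\frac1{\chi_{rr}}.
\end{equation}
In particular, the conclusions of Theorem \ref{thm:main} hold if
\[
\|\cN\|_\F\le\sqrt{\gamma_0}\,\frac{\sigma\theta\eta\sqrt{\delta H}}{L^2}\qquad\text{or}\qquad
\|\cN\|_\spc\le\sqrt{\gamma_0}\,\frac{\sigma\theta\eta}{L^2}\Big(\frac{H}{K\sum_r\chi_{rr}^{-1}}\Big)^{1/2}.
\]
If the entries of $\cN$ are random, centered, uncorrelated and of equal variance, then
\[
\Ex\Phi(\cY)\le\frac{2\,\Ex\|\cN\|_\F^2}{\sigma^2H}.
\]
\end{corollary}

\begin{proof}
We have $\sum_{r,s}\|\m n_{rs}\|^2\le\|\cN\|_\F^2/\sigma^2$. Bound a term of $\Phi$ by $\|\m n_{rs}\|^2/x$ if $\chi_{rs}\ge x$, and by $\|\m n_{rs}\|$ otherwise. The Cauchy--Schwarz inequality then gives the first bound in \eqref{eq:norms}. Each row of $\m A^{-1}\m N_k\m B^{-\T}$ has norm at most $\|\cN\|_\spc/\sigma$, so $\sum_s\|\m n_{rs}\|^2\le K\|\cN\|_\spc^2/\sigma^2$. Together with $\chi_{rs}\ge\chi_{rr}$, this gives the second bound. The two radii follow, since $\omega(\delta)=0$.

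For random noise we have $\Ex\|\m n_{rs}\|^2\le\Ex\|\cN\|_\F^2/(R\sigma)^2$, and $\sum_{r,s}\chi_{rs}^{-1}\le2R^2/H$.
\end{proof}

Since $H\ge\delta$, we obtain the estimate announced in the introduction:
\[
\rho_\F(\cT,J)\gtrsim\frac{\sigma\delta}{\log^2(2R/\delta)}\qquad\text{for }2\le J\le R/2.
\]

\section{Accuracy of the bound for generic tensors}\label{sec:generic}

In this section $\m c_1,\dots,\m c_R$ are independent and uniform on the unit sphere of $\R^K$, the rank $R$ is large, and $\ell=\log R$. All probabilities refer to $\m C$ and to auxiliary random choices, and the conclusions hold simultaneously for all invertible $\m A$ and $\m B$.

\begin{theorem}\label{thm:generic}
Let $J=\lceil R/2\rceil$.
\begin{enumerate}
\item For any $K\ge2$, with probability $1-O(1/\ell)$ uniformly in $K$,
\[
\rho_\F(\cT,J)\gtrsim\frac{\sigma R^{-1/K}}{\ell^5},\qquad\rho_\spc(\cT,J)\gtrsim\frac{\sigma R^{-K/(2K-2)}}{\sqrt K\,\ell^4}.
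\]
\item For fixed $K\ge2$ there is a constant $\Gamma_K$ such that, with probability tending to one,
\[
\rho_\F(\cT,J)\le\|\m A\|_2\|\m B\|_2\,\ell^{\Gamma_K}R^{-1/K},\qquad\rho_\spc(\cT,J)\le\|\m A\|_2\|\m B\|_2\,\ell^{\Gamma_K}R^{-K/(2K-2)}.
\]
\end{enumerate}
\end{theorem}

The two bounds agree up to powers of $\log R$ when $K$ is fixed and $\m A,\m B$ are orthogonal. If $K\ge\log R$, item 1 gives $\rho_\F(\cT,J)\gtrsim\sigma/\log^5R$.

The idea behind item 2 is to place noise on pairs of nearby joint generalized eigenvalues. If there are enough such pairs, then every balanced cut of every subpencil separates one of them, and the projector is spoiled.

We need two standard tools. A \emph{double wedge} is a set $\{\m c:(\m v^\T\m c)(\m w^\T\m c)<0\}$ on the sphere. Its measure is the angle between $\m v$ and $\m w$ divided by $\pi$. Double wedges form a class of VC dimension $O(K)$. By the uniform law of large numbers \cite{VC} and the $\epsilon$-net theorem \cite{BEHW}, the following hold with probability tending to one.
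\begin{itemize}
\item[(W1)] For fixed $K$, every double wedge of measure at most $1/10$ contains fewer than $R/5$ of the $\m c_r$.
\item[(W2)] Every double wedge containing none of the $\m c_r$ has measure $\lesssim K\ell/R$.
\end{itemize}

The second tool is Janson's form of Suen's inequality \cite[Theorem 3]{Janson}. Let indicator variables $I_a$ be indexed by the vertices of a graph, so that two disjoint families with no edge between them are independent. Put
\[
\lambda=\sum_a\Ex I_a,\qquad\Delta=\sum_{\text{edges }\{a,b\}}\Ex I_aI_b,\qquad d=\max_a\sum_{b\sim a}\Ex I_b.
\]
Then
\begin{equation}\label{eq:suen}
\Prob\Big(\sum_aI_a=0\Big)\le\exp\Big(-\min\Big\{\frac{\lambda^2}{8\Delta},\frac\lambda{6d},\frac\lambda2\Big\}\Big).
\end{equation}

\subsection{Proof of Theorem \ref{thm:generic}}

\begin{proof}[Proof of item 1]
For $r\ne s$, the density of $\chi_{rs}$ on $(0,1)$ is proportional to $y^{K-2}(1-y^2)^{-1/2}$. The ratio $\Prob(\chi_{rs}<y)/y^{K-1}$ is thus increasing, and so
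\[
\Prob(\chi_{rs}<y)\le y^{K-1}\le y,\qquad\Prob(\chi_{rr}<y)\le\min\{1,Ry^{K-1}\}\le R^{1/(K-1)}y.
\]
With probability at least $1-1/R$ we have $\delta\ge R^{-3}$. Integrating the tails shows that, restricted to this event, $\chi_{rs}^{-1}$ has expectation $\lesssim\ell$ and $\chi_{rr}^{-1}$ has expectation $\lesssim\ell R^{1/(K-1)}$. For $x=\ell^{-4}R^{-2/K}$ we also have $\Ex\omega(x)\le2R^2x^{K-1}\le2\ell^{-8}/x$. By Markov's inequality, with probability $1-O(1/\ell)$,
\[
H\ge\ell^{-2},\qquad\sum_r\chi_{rr}^{-1}\le\ell^2R^{K/(K-1)},\qquad\omega(x)\le\ell^{-7}/x.
\]

Here $\eta\ge1/2$ and $\theta=1/10$, so the right side of \eqref{eq:hyp} is $\gtrsim\ell^{-6}$. Let $0<\gamma\le1$ and suppose that
\[
\|\cN\|_\F\le\gamma\sigma\ell^{-3}\sqrt x=\gamma\sigma\ell^{-5}R^{-1/K}\qquad\text{or}\qquad\|\cN\|_\spc\le\gamma\sigma K^{-1/2}\ell^{-4}R^{-K/(2K-2)}.
\]
Then \eqref{eq:norms} gives $\Phi(\cY)\le2\gamma\ell^{-6}$. Theorem \ref{thm:main} applies when $\gamma$ is a small absolute constant.
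\end{proof}

\begin{proof}[Proof of item 2]
In this proof implied constants may depend on $K$. Put $\Lambda=\ell^2$ and choose
\begin{align*}
\beta&=\Lambda R^{-2/K},&x&=10\beta&&\text{for the Frobenius norm},\\
\beta&=\Lambda R^{-K/(2K-2)},&x&=10\Lambda R^{-1/(K-1)}&&\text{for the spectral norm}.
\end{align*}
In both cases
\begin{equation}\label{eq:params}
10\beta\le x\to0,\qquad R\beta\ge\Lambda,\qquad R^2\beta^2x^{K-2}\ge\Lambda.
\end{equation}
Call $(r,s)$ an \emph{edge} if $r\le R/2<s$ and $\|\m c_r-\m c_s\|\le x$. Let $\boldsymbol\xi_{rs}$ be further independent uniform unit vectors. Define $\cY$ by \eqref{eq:fibers}, with $\m n_{rs}=200\beta\boldsymbol\xi_{rs}$ for edges and $\m n_{rs}=\m 0$ for all other pairs. We show that, with probability tending to one, $\cY$ is close to $\cT$ and has no $J$-splitting. It then follows that, with probability tending to one over $\m C$, some choice of the $\boldsymbol\xi_{rs}$ has both properties.

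\emph{Size of the noise.} The expected number of edges is $\lesssim R^2x^{K-1}$, so with probability tending to one there are at most $\Lambda R^2x^{K-1}$. In the Frobenius case this gives
\[
\sum_{r,s}\|\m n_{rs}\|^2\lesssim\Lambda R^2\beta^{K+1}=\Lambda^{K+2}R^{-2/K}.
\]
In the spectral case, given $\m c_r$, the number of edges at $r$ is binomial with mean $\lesssim\Lambda^{K-1}$. By Chernoff's bound, all degrees are $\lesssim\Lambda^{K-1}$ with probability tending to one. Then $\|(\m n_{rs}^\T\m z)_{r,s}\|_2\lesssim\beta\Lambda^{K-1}$ for all unit $\m z$. In both cases $\|\cY-\cT\|$ satisfies the bound in item 2.

\emph{Witnesses.} Fix unit vectors $\m v',\m w'$ whose angle lies in $[\pi/11,10\pi/11]$. Call an edge $(r,s)$ a \emph{witness} for them if
\[
\beta\le\m v'^\T\m c_r\le2\beta,\qquad-2\beta\le\m v'^\T\m c_s\le-\beta,\qquad\m w'^\T\m c_r\ge\tfrac15,\qquad|\m v'^\T\boldsymbol\xi_{rs}|\ge\tfrac12.
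\]
On the great sphere orthogonal to $\m v'$, the function $\m c\mapsto\m w'^\T\m c$ attains a value at least $\sin(\pi/11)>1/4$. The conditions on $\m c_r$ alone therefore have probability $\asymp\beta$. Given such a $\m c_r$, the point $\m c_s$ must lie in a band of width $\beta$ and within distance $x\ge10\beta$ of $\m c_r$, which has probability $\asymp\beta x^{K-2}$. So each pair $r\le R/2<s$ is a witness with probability $q\asymp\beta^2x^{K-2}$. Conditionally on either $\m c_r$ or $\m c_s$, the probability is always $\lesssim\beta x^{K-2}$.

Apply \eqref{eq:suen}, declaring two pairs adjacent when they share an index. Then
\[
\lambda\asymp R^2q,\qquad\Delta\lesssim R^3q\beta x^{K-2},\qquad d\le Rq.
\]
By \eqref{eq:params}, the minimum in \eqref{eq:suen} is $\gtrsim\min\{R\beta,\,R,\,R^2\beta^2x^{K-2}\}\ge\ell^2$. Take an $R^{-2}$-net of the sphere with $R^{O(K)}$ points. By a union bound, with probability tending to one every pair of net points with angle in $[\pi/11,10\pi/11]$ has a witness. Assume this and (W1).

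\emph{No splitting exists.} Suppose that $(\cY(\m w),\cY(\m u))$ has a $J$-splitting with some accuracy $\theta\le1$. Let $t$ be its cut number $\lfloor J/2\rfloor$. Scale the pencil so that $\|\m w\|=1$, and let $\m v$ be the unit vector in the direction of $\m u-t\m w$. Replacing $\m u$ by $\m v$ applies an increasing affine map to the eigenvalues. It preserves the projectors and moves this cut to $0$.

The matrices \eqref{eq:fibers} are block upper triangular, with diagonal matrices as their two diagonal blocks. Hence
\[
\m B^\T\cY(\m w)^{-1}\cY(\m v)\m B^{-\T}=\begin{pmatrix}\diag(\mu_r)_{r\le R/2}&\m G\\ \m 0&\diag(\mu_s)_{s>R/2}\end{pmatrix},
\]
where
\[
\mu_r=\frac{\m v^\T\m c_r}{\m w^\T\m c_r},\qquad G_{rs}=\frac{\m v^\T\m n_{rs}-\mu_s\m w^\T\m n_{rs}}{\m w^\T\m c_r}.
\]
Every strip contains an eigenvalue. So at least $\lfloor J/2\rfloor\ge R/5$ of the $\mu_r$ are negative, and at least as many are positive. By (W1), the angle between $\m v$ and $\m w$ lies in $[\pi/10,9\pi/10]$.

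Let $(r,s)$ be a witness for the net points nearest to $\m v$ and $\m w$. Since $R^{-2}=o(\beta)$ and $x\to0$, for large $R$ we have $\m w^\T\m c_r\ge1/6$ and $\m w^\T\m c_s\ge1/6$, and
\[
-18\beta\le\mu_s<0<\mu_r\le18\beta,\qquad|G_{rs}|\ge200\beta\big(\tfrac13-18\beta\big)\ge50\beta.
\]
The strip containing $\mu_s$ does not contain $\mu_r$. Its projector is a polynomial in the block matrix above, so it has the same block form and commutes with that matrix. Comparing $(r,s)$ entries shows that the $(r,s)$ entry of the projector is $G_{rs}/(\mu_s-\mu_r)$. This has modulus at least $50/36>1$. The projector is therefore at distance greater than one from every diagonal matrix, a contradiction.
\end{proof}

\subsection{Theorem \ref{thm:main} versus the gap bound}

It remains to justify the first row of the table in the introduction. The next proposition shows that no choice of subpencils repairs \eqref{eq:old}.

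\begin{proposition}\label{prop:old}
With probability tending to one, the following holds for all $J\ge2$. For every regular subpencil $(\cT(\m w),\cT(\m u))$ with $\m w,\m u$ orthonormal, and for every CPD of it, the radius \eqref{eq:old} is
\[
\lesssim\|\m A\|_2\|\m B\|_2\,K\ell/R.
\]
The Frobenius radius of \cite[Section 3.2]{EVD} is $\lesssim\|\m A\|_2\|\m B\|_2\,K^{3/2}\ell/R$ for every orthonormal basis of $\R^K$.
\end{proposition}

\begin{proof}
The generalized eigenvalues of the subpencil are spanned by the vectors $(\m w^\T\m c_r,\m u^\T\m c_r)$. An angular gap of length $\alpha$ between neighbors corresponds to a double wedge of measure $\alpha/\pi$ containing no $\m c_r$. By (W2), $\delta_J\lesssim K\ell/R$.

Evaluate the pencil $\cpd{\m A',\m B',\m C'}$ at a column of $\m C'$. This shows that $\smin(\m A')\smin(\m B')$ is at most its spectral norm, which is at most $\|\cT\|_\spc\le\|\m A\|_2\|\m B\|_2$. The first claim follows. Combining $\lfloor K/2\rfloor$ such radii gains at most a factor $\sqrt K$.
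\end{proof}

\begin{remark}
The comparison does not rest on $\m A$ and $\m B$ being well conditioned. Let
\[
\sigma_*=\sup_{\m D}\,\smin(\m A\m D)\smin(\m B\m D^{-1}),
\]
with the supremum taken over invertible diagonal $\m D$. Rescaling columns, we may replace $\sigma$ by $\sigma_*$ in Theorem \ref{thm:generic}(1), at the cost of an absolute constant. Suppose that $\m A'$ and $\m B'$ are column scalings of $\m A$ and $\m B$, as they must be, up to order, when the subpencil has distinct eigenvalues. The two scale factors of each column then have product of modulus at most one, so $\smin(\m A')\smin(\m B')\le\sigma_*$. For such decompositions Proposition \ref{prop:old} holds with $\sigma_*$ in place of $\|\m A\|_2\|\m B\|_2$.
\end{remark}

\section{Conclusion}

An accurate step of GESD does not require the noise to be smaller than the eigenvalue gaps of a subpencil. For real tensors with two invertible factor matrices and distinct joint generalized eigenvalues, it suffices that the noise be small in the weighted measure $\Phi$. For a generic third factor, a fixed number of slices, orthogonal $\m A$ and $\m B$, and $\lceil R/2\rceil$ clusters, this gives the correct power of the rank in both the Frobenius and the spectral norm.

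Our bound need not exceed that of \cite{EVD} for every tensor. When a subpencil has wide gaps the earlier bound can be larger, and one should use the better of the two. Like \cite{EVD}, we analyze a single step rather than the full recursion. We have not determined the optimal logarithmic factors or the optimal dependence on $\eta$ as $J$ approaches $R$. Proposition \ref{prop:good} justifies a single cut chosen blindly, but a test that certifies all the cuts of Theorem \ref{thm:main} from $\cY$ alone remains to be found.

\end{document}
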